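# Solution Sets of Pseudomonotone Vector Equilibrium Problems in the Plane and in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a closed convex set $K$ in $\mathbb R^n$, a function $F:K\times K\to\mathbb R^m$ and closed convex cones $P(x)$ with non-empty interior, we ask which sets arise as the solution set of the problem

$$\text{find } \bar x\in K \text{ such that } F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K,$$

under the usual pseudomonotonicity, (generalized) convexity and semicontinuity hypotheses. For $n=2$ we characterize the pairs formed by a non-empty solution set and the associated cone of recession directions. Each such pair is attained by a continuous variational inequality with two criteria. In particular, a non-empty compact plane set occurs if and only if it is connected and its complement is a union of half-lines. Every such set is approximated from outside by weakly efficient sets of convex minimization problems, and it equals one of them if it is a simple polygon with no three collinear vertices. For $n\ge3$ these reductions fail. A compact solution set can force any prescribed cone with a bounded base and non-empty interior to be a linear section of the ordering cone, so that no fixed number of criteria and no fixed cone yield all solution sets. Moreover, some compact solution sets cannot be approximated from outside by those of problems having a quasimonotone scalarization.

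**Key words:** Vector equilibrium problem, Vector variational inequalities, Convex vector optimization, Weakly efficient solution, Moving cone, Recession cone, Scalarization

## 1. Introduction

Let $K\subset\mathbb R^n$ be non-empty, closed and convex, and let $F:K\times K\to\mathbb R^m$. For each $x\in K$ let $P(x)\neq\mathbb R^m$ be a closed convex cone with non-empty interior. We denote by $E_W$ the solution set of the problem

$$\text{find } \bar x\in K \text{ such that } F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K. \tag{1.1}$$

Flores-Bazán and Flores-Bazán (2003) developed an existence theory for (1.1) under two sets of hypotheses, recalled below as (H1) and (H2). It is governed by the cone of recession directions

$$R_1=\bigcap_{y\in K}\big\{v\in K^\infty:\ F(y,y+\lambda v)\notin\operatorname{int}P(y)\ \ \forall\,\lambda>0\big\},$$

where $K^\infty$ is the recession cone of $K$. They also observed that $E_W$ need not be convex. Their framework goes beyond convex multiobjective minimization in three ways. The cone may move with $x$, the function $F$ need not have the form $G(y)-G(x)$, and pseudomonotonicity is required only of the vector $F$, not of any of its components. This suggests two questions. Which sets $E_W$ does the theory produce? Can any of these extensions be detected from the solution set alone?

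The earlier results known to us give necessary conditions on $E_W$ for narrower classes of problems. For minimization, connectedness was studied by Warburton (1983) and recently by Hieu (2026), and strongly convex problems were treated by Hamada et al. (2020). Ward (1989) and Malivert and Boissard (1994) recover a bounded weakly efficient set from subproblems with at most $n$ objectives, and the use of half-lines to test efficiency goes back to their work. For variational inequalities, connectedness and the unboundedness of components were obtained by Lee et al. (1998), Yen and Yao (2011), Zhong et al. (2013) and Hieu (2018). These four papers assume that the linear scalarizations are monotone or pseudomonotone. We are not aware of a previous characterization of the solution sets of (1.1), or of the weakly efficient sets of convex problems, even among polygons.

The purpose of this paper is to answer the first question for non-empty sets in the plane, and to show that the answer to the second one changes between $n=2$ and $n=3$. A similar threshold is known in revealed preference theory (Rose, 1958; Gale, 1960).

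Section 2 collects the preliminary facts. In Section 3 we characterize the pairs $(E_W,R_1)$ with $\emptyset\ne E_W\subset\mathbb R^2$ and show that $P=\mathbb R^2_+$ yields all of them (Theorem 3.1). The compact sets that occur are the connected ones whose complement is a union of half-lines. The latter property is known as linear accessibility in function theory (Sheil-Small, 1973), and it corresponds to weak external visibility in computational geometry (Toussaint and Avis, 1982). In Section 4 we prove that convex minimization with finitely many objectives already produces these compact sets up to an arbitrarily small enlargement (Theorem 4.3). For simple polygons with no three collinear vertices it produces them exactly (Theorem 4.4). Section 5 deals with $n\ge3$. There the solution set can determine a section of the ordering cone (Theorem 5.1), and it can rule out every quasimonotone scalarization (Theorem 5.4). We do not obtain an intrinsic description of all solution sets for $n\ge3$.

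## 2. Basic Facts and Preliminaries

A map $\Phi:K\to\mathbb R^m$ is *$P$-convex* if $\alpha\Phi(y)+(1-\alpha)\Phi(z)\in\Phi(\alpha y+(1-\alpha)z)+P$ for all $y,z\in K$ and $\alpha\in[0,1]$. It is *$P$-lsc* if, for each $y\in K$ and each neighborhood $V$ of $\Phi(y)$, it sends a neighborhood of $y$ in $K$ into $V+P$. A real function is *semi-strictly quasiconvex* if, whenever its values at two points differ, it is smaller than the larger value on the open segment between them. If it is also lsc, then it is quasiconvex.

HYPOTHESIS (H1).

- $(f_0)$ $F(x,x)\in P(x)\cap(-P(x))$ for all $x\in K$;
- $(f_1)$ for all $x,y\in K$, $F(x,y)\notin-\operatorname{int}P(x)$ implies $F(y,x)\notin\operatorname{int}P(y)$;
- $(f_2)$ $F(x,\cdot)$ is $P(x)$-convex and $P(x)$-lsc for all $x\in K$;
- $(f_3)$ $\{\xi\in[x,y]:F(\xi,y)\notin-\operatorname{int}P(\xi)\}$ is closed for all $x,y\in K$.

HYPOTHESIS (H2). $P(x)=\mathbb R^m_+$ and $F(x,x)=0$ for all $x\in K$; $(f_1)$ and $(f_3)$ hold; and each component $F_i(x,\cdot)$ is lsc and semi-strictly quasiconvex.

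A problem satisfying (H1) or (H2) is called *admissible*. A subset of $\mathbb R^n$ is called a *solution set* if it equals $E_W$ for some admissible problem, with any $K$, $m$ and $P$. If $G:\mathbb R^n\to\mathbb R^m$ has convex components, then $F(x,y)=G(y)-G(x)$ satisfies (H1) with $K=\mathbb R^n$ and $P=\mathbb R^m_+$. Its solution set is the weakly efficient set of $G$, denoted by $E_W(G)$.

For $x,y\in K$ set

$$B(x)=\{z\in K:F(x,z)\in-\operatorname{int}P(x)\},$$

$$O(y)=\{z\in K:F(y,z)\in\operatorname{int}P(y)\}\cup(\mathbb R^n\setminus K),$$

and put $B(x)=K$ for $x\notin K$. Thus $x\in E_W$ if and only if $B(x)=\emptyset$. The next lemma is essentially contained in Flores-Bazán and Flores-Bazán (2003), except for (e), which is the selection argument of Browder (1968).

LEMMA 2.1. *For an admissible problem the following hold.*

(a) *$B(x)$ is convex, $x\notin B(x)$, and $O(y)$ is open. If $x\in O(y)$, then $y\in B(x)$ and $y+s(x-y)\in O(y)$ for all $s\ge1$.*

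(b) *If $x\in K$ and $y\in B(x)$, then $x+t(x-y)\in O(x)$ for all $t>0$.*

(c) *$\mathbb R^n\setminus E_W=\bigcup_{y\in K}O(y)$. Moreover, $v\notin R_1$ if and only if $y+\lambda v\in O(y)$ for some $y\in K$ and $\lambda>0$.*

(d) *If $y\in B(x)$, then the half-line $x+\mathbb R_+(x-y)$ misses $E_W$, and $x-y\notin R_1$.*

(e) *There is a continuous map $\beta:\mathbb R^n\setminus E_W\to K$ with $\beta(x)\in B(x)$.*

*Proof.* (a) The first assertions follow from $P(x)$-convexity or quasiconvexity, lower semicontinuity and $(f_1)$. For the last one we may assume that $z=y+s(x-y)\in K$, so that $x\in K$. Under (H1) we have $s^{-1}F(y,z)\in F(y,x)+P(y)\subset\operatorname{int}P(y)$. Under (H2) we have $0<F_i(y,x)\le\max\{0,F_i(y,z)\}$ for all $i$.

(b) We may assume that $z=x+t(x-y)\in K$. Under (H1), $tF(x,y)+F(x,z)\in P(x)$, whence $F(x,z)\in\operatorname{int}P(x)$. Under (H2), $F_i(x,z)\le0$ and $F_i(x,y)<0$ would give $F_i(x,x)<0$.

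(c) By (a), every $O(y)$ misses $E_W$. Let $x\in K$ and $y\in B(x)$. By $(f_3)$ there is $\xi\in\,]x,y[$ with $y\in B(\xi)$, and then $x\in O(\xi)$ by (b). The second assertion restates the definition of $R_1$.

(d) For $x\in K$ use (b) and (c). For $x\notin K$ the half-line misses $K$, and $x-y\notin K^\infty$.

(e) Put $\beta=\sum_y\varphi_y\,y$, where $(\varphi_y)$ is a locally finite partition of unity subordinate to $(O(y))$, and use (a). □

Let $\operatorname{csm}\mathbb R^n$ be the cosmic closure of $\mathbb R^n$, that is, the closed ball obtained by adding a point $\operatorname{dir}v$ at infinity in each direction $v\ne0$ (Rockafellar and Wets, 1998). For a cone $R$ put $\operatorname{dir}R=\{\operatorname{dir}v:v\in R\setminus\{0\}\}$.

LEMMA 2.2. *For an admissible problem, $\hat E\doteq E_W\cup\operatorname{dir}R_1$ is compact and connected in $\operatorname{csm}\mathbb R^n$. In particular, if $E_W$ is non-empty and bounded, then it is connected and $R_1=\{0\}$.*

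*Proof.* Let $\hat O(y)$ consist of $O(y)$ and of all $\operatorname{dir}v$ such that $y+\lambda v\in O(y)$ for some $\lambda>0$. By Lemma 2.1(a) and (c), these sets are open and their union is the complement of $\hat E$. Hence $\hat E$ is compact.

Suppose that $\hat E$ is disconnected. Then there is an open set $N\subset\operatorname{csm}\mathbb R^n$ such that $\hat E$ meets both $N$ and the complement of $\overline N$, but misses $\partial N$. Cover $\partial N$ by finitely many sets $\hat O(y_j)$. Choose continuous functions $\varphi_j\ge0$ on $\operatorname{csm}\mathbb R^n$, vanishing outside $\hat O(y_j)$, whose sum is $1$ on $\partial N$. The map $b=\sum\varphi_jy_j$ is bounded and continuous, and $b(x)\in B(x)$ for $x\in\partial N\cap\mathbb R^n$.

Since $b$ is bounded, $(x,t)\mapsto x+t(x-b(x))$ extends continuously to $\partial N\times[0,+\infty]$. Its value is $x$ if $x$ is at infinity, and $\operatorname{dir}(x-b(x))$ if $x$ is finite and $t=+\infty$. The image $X$ of this map is compact, and it misses $\hat E$ by Lemma 2.1(d). So we can choose points $e_1\in N$ and $e_0\notin\overline N$ in $\mathbb R^n\setminus X$.

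Let $N_\rho=\{x\in N\cap\mathbb R^n:\|x\|<\rho\}$ with $\rho$ large. For $i=0,1$ and $s\in[0,1]$, the equation $x=(1-s)b(x)+se_i$ has no solution on $\partial N_\rho$. Indeed, its right-hand side is bounded, and a solution on $\partial N$ would give $x=b(x)$ or $e_i\in X$. Hence the Brouwer degree satisfies

$$\deg(\mathrm{id}-b,N_\rho,0)=\deg(\mathrm{id}-e_i,N_\rho,0)=i$$

for both $i=0$ and $i=1$, which is absurd. □

Our problems will be built from the following objects.

DEFINITION 2.3. An *escape field* for $S\subset K$ assigns to each $x\in K$ a set $U(x)\subset\mathbb R^n$ in such a way that:

- (U1) $U(x)=\emptyset$ for $x\in S$, while for $x\notin S$ the set $U(x)$ is a convex cone that meets $x-K$ and does not contain $0$;
- (U2) the graph of $U$ is open in $K\times\mathbb R^n$;
- (U3) if $v\in U(x)$, $t>0$ and $x+tv\in K$, then $v\in U(x+tv)$.

LEMMA 2.4. *Let $U$ be an escape field for $S$, and suppose that matrices $T(x)\in\mathbb R^{m\times n}$ and cones $P(x)$ satisfy $U(x)=T(x)^{-1}(\operatorname{int}P(x))$ on $K$. Then the variational inequality given by $F(x,y)=T(x)(y-x)$ satisfies* (H1) *and has $E_W=S$. If $K=\mathbb R^n$, then $R_1=\mathbb R^n\setminus\bigcup_xU(x)$.*

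*Such $T$ and $P$ always exist with $m=n$. One can take $P\equiv\mathbb R^m_+$ if every non-empty $U(x)$ is an intersection of at most $m$ open half-spaces through the origin.*

*Proof.* We have $F(x,y)\in-\operatorname{int}P(x)$ if and only if $x-y\in U(x)$, and $F(y,x)\in\operatorname{int}P(y)$ if and only if $x-y\in U(y)$. Thus (U3) gives $(f_1)$, (U2) gives $(f_3)$, and (U1) gives $E_W=S$. The remaining conditions and the formula for $R_1$ are immediate. On $S$ take $T=0$. Off $S$ take $T=\mathrm{id}$ and $P=\overline U$, or let the rows of $T$ be the inner normals of the half-spaces, repeated if necessary. □

## 3. Solution Sets in the Plane

THEOREM 3.1. *Let $S\subset\mathbb R^2$ be non-empty and closed, and let $R\subset\mathbb R^2$ be a closed cone with $0\in R$. The following assertions are equivalent.*

(a) *Some admissible problem has $E_W=S$ and $R_1=R$.*

(b) *The set $\hat S\doteq S\cup\operatorname{dir}R$ is compact and connected in $\operatorname{csm}\mathbb R^2$, and for every $x\notin S$ there is $v\notin R$ such that $x+\mathbb R_+v$ misses $S$.*

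(c) *There is a continuous map $T:\mathbb R^2\to\mathbb R^{2\times2}$ such that $F(x,y)=T(x)(y-x)$ satisfies* (H1) *with $K=\mathbb R^2$ and $P=\mathbb R^2_+$, and has $E_W=S$ and $R_1=R$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Lemmas 2.1(d) and 2.2. Assume (b), and for $x\notin S$ put

$$J(x)=\{v\notin R:\ (x+\mathbb R_+v)\cap S=\emptyset\}. \tag{3.1}$$

Let $\sigma_x:\hat S\to\mathbb S^1$ be the radial projection from $x$, with $\sigma_x(\operatorname{dir}v)=v/\|v\|$. It is jointly continuous in $x$ and its argument. By (b), $\sigma_x(\hat S)$ is a closed arc, possibly a point, different from $\mathbb S^1$. The set $J(x)$ is the open sector over the complementary arc. Its two sides depend continuously on $x$, because locally they are given by the maximum and the minimum over $\hat S$ of a jointly continuous angle.

Let $H$ be the closed convex hull of $S+R$, and let $\operatorname{pr}$ be the metric projection onto $H$. We claim that

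$$\text{for } x\in H\setminus S \text{ the angle of } J(x) \text{ is at most }\pi. \tag{3.2}$$

Otherwise there are $a\in\mathbb R^2$ and $c>0$ with $\langle a,\cdot\rangle\le-c$ on $\sigma_x(\hat S)$. Then $\langle a,z-x\rangle\le-c\operatorname{dist}(x,S)<0$ for all $z\in S+R$, contradicting $x\in H$. Define

$$U(x)=\begin{cases}\emptyset,&x\in S,\\ J(x),&x\in H\setminus S,\\ \{v:\langle v,x-\operatorname{pr}x\rangle>0\},&x\notin H.\end{cases}$$

For every $x\notin S$, the set $U(x)$ is an open sector of angle at most $\pi$ contained in $J(x)$.

Let $x\in\partial H\setminus S$, and let $a$ be an outer unit normal to $H$ at $x$. The half-plane $\{v:\langle a,v\rangle>0\}$ lies in $J(x)$, so by (3.2) it equals $J(x)$. In particular $a$ is unique, and it is therefore the limit of $(z-\operatorname{pr}z)/\|z-\operatorname{pr}z\|$ as $z\to x$ with $z\notin H$. It follows that the inner unit normals $\nu_1(x),\nu_2(x)$ to the two sides of $U(x)$ are continuous on $\mathbb R^2\setminus S$.

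Let $T(x)$ have the rows $\operatorname{dist}(x,S)\,\nu_i(x)$, with $T=0$ on $S$. Then $T$ is continuous and $U(x)=T(x)^{-1}(\operatorname{int}\mathbb R^2_+)$, so (U1) and (U2) hold.

To check (U3), let $v\in U(x)$ and $z=x+tv$ with $t>0$. Then $v\in J(z)$, which settles the case $z\in H$. If $z\notin H$ and $x\in H$, then

$$\langle z-x,z-\operatorname{pr}z\rangle\ge\|z-\operatorname{pr}z\|^2>0. \tag{3.3}$$

If $x,z\notin H$, the convex function $\operatorname{dist}(\cdot,H)$ has a positive derivative in the direction $v$ at $x$, hence also at $z$. Thus $v\in U(z)$ in all cases, and Lemma 2.4 gives (H1) and $E_W=S$.

No $U(x)$ meets $R$. Conversely, let $v\notin R$ and $e\in S$. Since $\hat S$ is closed and does not contain $\operatorname{dir}v$, we have $v\in J(e+tv)$ for large $t$. Then $v\in U(e+tv)$, by definition or by (3.3). Hence $R_1=R$. □

COROLLARY 3.2. *A non-empty compact set $S\subset\mathbb R^2$ is a solution set if and only if it is connected and its complement is a union of half-lines.*

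*Proof.* Use Lemma 2.2 and Theorem 3.1 with $R=\{0\}$. □

EXAMPLE 3.3. (i) The union of two parallel lines is not a solution set, although its complement is a union of half-lines. Indeed, compactness of $\hat S$ forces both directions of the lines into $R$, and these are the only directions available between the lines.

(ii) Corollary 3.2 fails in $\mathbb R^3$. Suppose that a round circle $S$ were a solution set, and let $\gamma$ be a loop linked with it. By Lemma 2.1(d) and (e), $\gamma+t(\gamma-\beta\circ\gamma)$ would deform $\gamma$, within $\mathbb R^3\setminus S$, into a loop lying outside a ball that contains $S$. This is impossible.

## 4. Convex Minimization Problems in the Plane

The two lemmas of this section share the following setting. The set $S\subset\mathbb R^2$ is a non-empty compact solution set, $H=\operatorname{co}S$, and $J$ is given by (3.1) with $R=\{0\}$. The set $Z\subset H$ is a finite union of closed segments, which may be degenerate or may meet $S$. The map $u:Z\to\mathbb R^2\setminus\{0\}$ is continuous and satisfies

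$$z+tu(z)\notin S\qquad\forall\,z\in Z,\ \forall\,t>0. \tag{4.1}$$

Finally, $I\subset S$ is a point or a closed segment.

LEMMA 4.1. *Let $C$ be the convex hull of a finite set, with $I\subset C$ and $I\ne C$. Assume that all vertices of $C$ outside $I$ belong to $Z$. Then some vertex $z\notin I$ satisfies $u(z)\notin\operatorname{cone}(C-z)$.*

*Proof.* There is at least one vertex outside $I$. Suppose that $u(z)\in\operatorname{cone}(C-z)$ for all such vertices. If $C$ were a segment, the open half-line from such a vertex would meet $I$, contrary to (4.1). So $C$ has non-empty interior.

We first choose an open arc of $\partial C$ that misses $I$ and contains a vertex, and whose endpoints $e,e'$ satisfy $[e,e']\subset S$. If $I$ meets $\partial C$, take a component of $\partial C\setminus I$ containing a vertex. Otherwise, observe that $S$ meets $\partial C$. If it did not, the connected set $S$, and hence $H$, would lie in $\operatorname{int}C$, whereas the vertices lie in $Z\subset H$. In this case take $e=e'\in S\cap\partial C$ and the arc $\partial C\setminus\{e\}$.

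Let $z_1,\dots,z_k$ be the successive vertices on the arc, and put $z_0=e$ and $z_{k+1}=e'$. The cone $\operatorname{cone}(C-z_i)$ is generated by $z_{i-1}-z_i$ and $z_{i+1}-z_i$, and it contains $e-z_i$. Hence the open half-line $L_i$ from $z_i$ in the direction $u(z_i)$ meets $[e,z_{i-1}]$ or $[e,z_{i+1}]$. By (4.1), $L_1$ does not meet $[e,z_0]$ and $L_k$ does not meet $[e,z_{k+1}]$. So there is $i$ with $1\le i<k$ such that $L_i$ meets $]e,z_{i+1}]$ and $L_{i+1}$ meets $]e,z_i]$.

The point $e\in C$ is not on the edge $[z_i,z_{i+1}]$. We may therefore use affine coordinates in which $e=(0,0)$, $z_i=(1,0)$ and $z_{i+1}=(0,1)$. Up to positive factors,

$$u(z_i)=(-1,p),\qquad u(z_{i+1})=(q,-1),\qquad p,q\in\,]0,1].$$

The closures of $L_i$ and $L_{i+1}$ meet at a point $w$ of the triangle $ez_iz_{i+1}$, and $w$ lies on at least one of the open half-lines. Thus $w\in H\setminus S$, and both vectors belong to $J(w)$. By (3.2), $J(w)$ is a convex cone not containing $0$. This excludes $pq=1$. If $pq<1$, the two vectors generate a cone containing $(-1,0)$ and $(0,-1)$. Then $e-w\in J(w)$, which is impossible because $e\in S$. □

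Let $\mathcal G_I$ be the convex cone of all convex $C^1$ functions $g\ge0$ on $\mathbb R^2$ that vanish on $I$. The use of measures to produce a function increasing along a vector field follows Sullivan (1976).

LEMMA 4.2. *Let $\mu$ be a finite positive Borel measure on $Z$ such that $\int\langle\nabla g,u\rangle\,d\mu\le0$ for all $g\in\mathcal G_I$. Then $\operatorname{supp}\mu\subset I$.*

*Proof.* Otherwise $C=\operatorname{co}(I\cup\operatorname{supp}\mu)$ differs from $I$. It has finitely many extreme points, since each segment of $Z$ contains at most two. Lemma 4.1 gives a vertex $z\in\operatorname{supp}\mu\setminus I$ with $u(z)\notin\operatorname{cone}(C-z)$. This cone is closed and pointed, so there is $a$ with $\langle a,u(z)\rangle>0$ and $\langle a,x-z\rangle<0$ for all $x\in C\setminus\{z\}$. For small $\delta>0$, the function

$$g(x)=\max\{0,\langle a,x-z\rangle+\delta\}^2$$

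belongs to $\mathcal G_I$. On $\operatorname{supp}\mu$ its gradient vanishes outside a small neighborhood of $z$, in which $\langle a,u\rangle>0$. Hence $\int\langle\nabla g,u\rangle\,d\mu>0$, a contradiction. □

THEOREM 4.3. *A non-empty compact set $S\subset\mathbb R^2$ is a solution set if and only if, for every open set $N\supset S$, there are $m\in\mathbb N$ and $G:\mathbb R^2\to\mathbb R^m$ with convex components such that*

$$S\subset E_W(G)\subset N.$$

*Proof.* Assume first that the approximations exist. For bounded $N$, Corollary 3.2 applies to $E_W(G)$. Taking $N$ arbitrarily close to $S$, we see that $S$ is connected and that every point outside $S$ is the origin of a half-line missing $S$. So $S$ is a solution set.

Conversely, let $S$ be a solution set. We may assume that $N$ is the interior of a finite union of squares of a grid. Then $Z=\partial N\cap H$ is a finite union of segments and misses $S$. If $Z=\emptyset$, then $H\subset N$ and we take $G=\operatorname{dist}(\cdot,H)$. Otherwise $H\neq S$, and since $S$ is connected, $H$ has non-empty interior.

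For $z\in Z$ let $u(z)$ be the unit bisector of $J(z)$. The map $u$ is continuous and satisfies (4.1). Moreover, $z-tu(z)\in H$ for small $t>0$. For $z\in\partial H$ this holds because $H$ has a unique outer unit normal at $z$, namely $u(z)$, as shown in the proof of Theorem 3.1.

Fix $e\in S$ and take $I=\{e\}$. Some $g_e\in\mathcal G_I$ satisfies $\langle\nabla g_e,u\rangle>0$ on $Z$. Otherwise we could separate the convex cone $\{\langle\nabla g,u\rangle:g\in\mathcal G_I\}\subset C^0(Z)$ from the open cone of positive functions. The Riesz representation theorem would then give a non-zero measure contradicting Lemma 4.2.

Choose $w_1,w_2,w_3\in\mathbb R^2$ with $0\in\operatorname{int}\operatorname{co}\{w_1,w_2,w_3\}$, so small that the three functions $g_e-\langle w_i,\cdot\rangle$ still have positive derivative along $u$ on $Z$. Every $x$ near $e$ satisfies $\nabla g_e(x)\in\operatorname{co}\{w_1,w_2,w_3\}$, and therefore minimizes a convex combination of these three functions. By compactness of $S$ we obtain convex $C^1$ functions $g_1,\dots,g_m$ such that:

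- each point of $S$ minimizes a convex combination of them;
- $\langle\nabla g_j,u\rangle>0$ on $Z$ for all $j$.

Let $G$ have the components $g_j+M\operatorname{dist}(\cdot,H)$, where $M>\max_j\max_H\|\nabla g_j\|$. Then $S\subset E_W(G)$. For $x\notin H$, all components are smaller at $\operatorname{pr}x$ than at $x$. For $z\in Z$, all are smaller at $z-tu(z)$ than at $z$ when $t>0$ is small. Hence $E_W(G)$ lies in $H$ and misses $\partial N$. It is connected by Lemma 2.2, so it lies in $N$. □

By a *simple polygon* we mean the compact region bounded by a simple closed polygonal line.

THEOREM 4.4. *Let $S$ be a simple polygon with $k$ vertices, no three of them collinear. The following assertions are equivalent.*

(a) *$S$ is a solution set.*

(b) *$\mathbb R^2\setminus S$ is a union of half-lines.*

(c) *$S=E_W(G)$ for some $G:\mathbb R^2\to\mathbb R^k$ with convex components.*

*Proof.* In view of Corollary 3.2, only the implication from (b) to (c) needs proof.

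*Step 1. There is a continuous map $u$ on $Z=\partial S$ satisfying (4.1), such that $u(x)$ points strictly to the outer side of each edge containing $x$.*

For $x\notin\operatorname{int}S$ the set $S\setminus\{x\}$ is simply connected, so the argument of $e-x$ has a continuous branch $\theta_x(e)$ on it. This function has no local extremum in $\operatorname{int}S$, it is monotone along edges, and near $x$ it is constant on half-lines issuing from $x$. Its maximum and minimum are therefore attained at vertices other than $x$. The open half-lines from $x$ that miss $S$ are those with argument in

$$]\max\theta_x,\ \min\theta_x+2\pi[. \tag{4.2}$$

A difference $\theta_x(e)-\theta_x(e')$ is the angle under which a path from $e'$ to $e$ in $S\setminus\{x\}$ is seen from $x$. So it depends continuously on $x\ne e,e'$. By (b) it is less than $2\pi$ for $x\notin S$, and hence at most $2\pi$ for $x\in\partial S$.

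Suppose that it equals $2\pi$ for some $x\in\partial S$ and two vertices $e,e'$. These are distinct and lie on one half-line from $x$. Since no three vertices are collinear, $x$ is interior to an edge transversal to this half-line. Moving $x$ along the edge in the appropriate direction makes the difference exceed $2\pi$, a contradiction. Thus (4.2) is non-empty for all $x\in\partial S$.

Let $\Psi(x)$ be the set of vectors with argument in (4.2) that point strictly to the outer side of the edges containing $x$. The second requirement is automatic unless $x$ is a convex vertex. In that case let $[x,b]$ and $[x,d]$ be the edges, with $\theta_x(b)=0$ and $\theta_x(d)=\alpha\in\,]0,\pi[$. The requirement then says that the argument lies in $]\pi,\pi+\alpha[$.

For $x'\in\,]x,b[$, normalized by $\theta_{x'}(b)=0$, we have $\theta_{x'}(x)=\pi$, so that $\theta_{x'}\ge-\pi$. Letting $x'\to x$ gives $\theta_x\ge-\pi$. Equality at a vertex would make it collinear with $x$ and $b$. Hence $\min\theta_x>-\pi$, and symmetrically $\max\theta_x<\pi+\alpha$. So (4.2) meets $]\pi,\pi+\alpha[$.

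In all cases $\Psi(x)$ is a non-empty convex cone not containing $0$. If $v\in\Psi(x)$, then $v\in\Psi(x')$ for all $x'\in\partial S$ near $x$. Indeed, $v$ points strictly outward across the edges through $x$, and outside a neighborhood of $x$ the half-line $x+\mathbb R_+v$ stays at positive distance from $S$. A partition of unity now gives a continuous selection $u$ of $\Psi$.

*Step 2. Every $y\notin S$ has the form $x+tu(x)$ with $x\in\partial S$ and $t>0$.*

The closed curves $x\mapsto x+tu(x)$, $t\ge0$, avoid $\operatorname{int}S$, so they all wind once around an interior point. For large $t$, their winding number around any fixed point equals that of $u$ around $0$, which is therefore $1$. For $t=0$ the winding number around $y$ is $0$. So one of the curves passes through $y$.

*Step 3. For each edge $I$ there is a convex function $g_I\ge0$, vanishing on $I$, such that*

$$g_I(x+tu(x))>g_I(x)\qquad\forall\,x\in\partial S,\ \forall\,t>0. \tag{4.3}$$

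Let $I=[p,q]$. Measured from $I$ towards its inner side, the angle of $-u(p)$ is positive, and it is smaller than both $\pi$ and the interior angle of $S$ at $p$. The same holds at $q$. Hence there is a thin trapezoid $\Delta\subset S$ with base $I$ such that $\Delta\cap\partial S=I$ and the vectors $-u(p)$, $-u(q)$ point into its interior.

Put $g_0=\operatorname{dist}(\cdot,\Delta)$. Its gradient is continuous on $\partial S\setminus I$. Near $p$ it is constant along the adjacent edge, where it equals an outer unit normal to $\Delta$ at $p$; similarly near $q$. Therefore $\langle\nabla g_0,u\rangle$ extends to a continuous function $\phi_0$ on $Z_I\doteq\overline{\partial S\setminus I}$, with $\phi_0(p)>0$ and $\phi_0(q)>0$.

We claim that some function $c\,\phi_0+\langle\nabla g,u\rangle$, with $c\ge0$ and $g\in\mathcal G_I$, is positive on $Z_I$. Otherwise separation gives a non-zero positive measure $\mu$ on $Z_I$ for which all these functions have non-positive integral. By Lemma 4.2, $\mu$ is supported in $\{p,q\}$. Then $\int\phi_0\,d\mu>0$, a contradiction.

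Since $\nabla g(p)=0$, we have $c>0$. Set $g_I=cg_0+g$. For $x\notin I$, (4.3) follows from convexity and $\langle\nabla g_I(x),u(x)\rangle>0$. For $x\in I$ it holds because $x+tu(x)\notin\Delta$.

*Step 4.* Let $G=(g_I)$, indexed by the $k$ edges. Steps 2 and 3 give $E_W(G)\subset S$. Each edge minimizes a component of $G$, so $\partial S\subset E_W(G)$. Every half-line from an interior point of $S$ meets $\partial S$, and Lemma 2.1(d) yields $S\subset E_W(G)$. □

EXAMPLE 4.5. The assumption on the vertices cannot be dropped from Theorem 4.4, and equality cannot be required in Theorem 4.3. Consider the simple polygon

$$S=\big([-1,0]\times[-1,1]\big)\cup\big([0,1]\times[-1,0]\big)\cup\big([1,2]\times[-1,3]\big)\cup\big([0,1]\times[2,3]\big).$$

It surrounds the room $]0,1[\,\times\,]0,2[$, whose only exit is $\{0\}\times\,]1,2[$. Each point of the room is the origin of a horizontal or ascending half-line through the exit, and such a half-line misses $S$. The other points outside $S$ have a horizontal or vertical half-line missing $S$. So $S$ is a solution set.

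Suppose that $S=E_W(G)$ with $G$ convex. Then $(0,2)$ minimizes a convex combination $g$ of the components of $G$, and all minimizers of $g$ lie in $S$. By Lemma 2.1(b) and (d), for small $\varepsilon>0$ there is a half-line from $(\varepsilon,\frac12)$, missing $S$, on which $g\ge g(\varepsilon,\frac12)$. It passes through the exit, and so through a point $(-c,2)$ with $0<c<2\varepsilon$. Letting $\varepsilon\downarrow0$ gives $g(0,\frac12)\le g(0,2)$. Hence $(0,\frac32)$ minimizes $g$, although it is not in $S$.

## 5. Three or More Variables

Throughout this section $n\ge3$, and we write $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$. For a bounded open convex set $W\subset\mathbb R^{n-1}$ with $0\in W$, put

$$C_W=\{v:\ v_n>0,\ v'/v_n\in W\}.$$

Up to a linear change of variables, these are the interiors of all pointed closed convex cones with non-empty interior.

THEOREM 5.1. *For every such $W$ there is a compact set $S_W\subset\mathbb R^n$ with the following properties.*

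(a) *$S_W$ is the solution set of a variational inequality satisfying* (H1) *with moving cones in $\mathbb R^n$. If $\overline W$ is a polytope with $m$ facets, one can take $P\equiv\mathbb R^m_+$ instead.*

(b) *For every admissible problem with $E_W=S_W$ we have $0\in K$, and there is a linear map $A$ such that*

$$C_W=A^{-1}(\operatorname{int}P(0)).$$

*Proof.* We remove from a cylinder a conical chamber and a sequence of thin moats leading into it. Each moat will force a half-line through the origin.

*Construction.* The chamber is the convex set

$$\Omega=\Big\{x:\ -1<x_n\le1,\ x'\in\tfrac{1+x_n}{2}W\Big\}.$$

Let $b=\sup_{w\in W}\|w\|$. Choose $h\in\,]0,1[$ such that $\Omega$ contains all $x$ with $|x_n|\le h$ and $\|x'\|\le(b+1)h$. Let $w_1,w_2,\dots$ be distinct points of $W$, each isolated from the others, whose closure contains $\partial W$. Choose $r_j>0$ with

$$2r_j\le h/j,\qquad 2r_j<\operatorname{dist}(w_j,\partial W),\qquad 4r_j\le h\inf_{l\ne j}\|w_j-w_l\|.$$

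Put $\xi_j(x)=x'-x_nw_j$ and define the moats

$$M_j=\{x:\ -3<x_n\le1,\ r_j<\|\xi_j(x)\|<2r_j\}.$$

Every point with $\|\xi_j(x)\|\le2r_j$ and $|x_n|\le h$ lies in $\Omega$. If $x\in M_j\cap M_l$ with $j\ne l$, then $|x_n|\,\|w_j-w_l\|<2r_j+2r_l$. Hence $|x_n|<h$ and $x\in\Omega$.

Take $L$ so large that $\|x'\|<L$ on $\Omega$ and on all the moats, and set

$$K_0=\{x:\|x'\|\le L,\ -3\le x_n\le1\},\qquad S_W=K_0\setminus\Big(\Omega\cup\bigcup_jM_j\Big).$$

The set $S_W$ is compact, and $\partial K_0\setminus S_W=W\times\{1\}$.

*Part (a).* For $x\in\Omega$ put

$$U_0(x)=\{v:\ v_n>0,\ x'+(1-x_n)v'/v_n\in W\}.$$

Since $\Omega$ is convex, $U_0$ satisfies (U3) on $K_0$. Fix an open simplex $\Sigma$ in the unit ball of $\mathbb R^{n-1}$ with $0\in\Sigma$. For $x\in M_j$ put

$$d_j(x)=\min\{\|\xi_j(x)\|-r_j,\ 2r_j-\|\xi_j(x)\|\},\qquad\delta_j(x)=\frac{d_j(x)}{2-x_n},$$

$$U_j(x)=\{v:\ v_n>0,\ v'/v_n\in w_j+\delta_j(x)\Sigma\}.$$

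Let $v\in U_j(x)$ with $v_n=1$, and let $0\le t\le1-x_n$. Then $\|\xi_j(v)\|<\delta_j(x)$, so

$$d_j(x+tv)\ge d_j(x)-t\delta_j(x)=\delta_j(x)(2-x_n-t)>0.$$

Thus $x+tv\in M_j$ and $\delta_j(x+tv)\ge\delta_j(x)$, which is (U3) for $U_j$. Taking $t=1-x_n$ also shows that $U_j(x)\subset U_0(x)$ for $x\in M_j\cap\Omega$.

Let $U$ be the field whose graph is the union of the graphs of $U_0,U_1,U_2,\dots$, all of which are open in $K_0\times\mathbb R^n$. It equals $U_0$ on $\Omega$ and $U_j$ on $M_j\setminus\Omega$. Every point of $K_0\setminus S_W$ is interior to $K_0$ or lies in $W\times\{1\}$, where $U(x)=\{v:v_n>0\}$. So $U(x)$ meets $x-K_0$, and $U$ is an escape field for $S_W$ on $K_0$.

If $\overline W$ has $m$ facets, then $m\ge n$. In that case $U_0(x)$ is an intersection of $m$ open half-spaces, and $U_j(x)$ of $n$. Lemma 2.4 gives (a).

*Part (b).* Consider any admissible problem with $E_W=S_W$. Its feasible set $K$ contains $\operatorname{co}S_W=K_0$, which is a neighborhood of $0$. Let $u(x)=x-\beta(x)$, with $\beta$ as in Lemma 2.1(e). For $x\in K_0\setminus S_W$ with $x_n<1$, the half-line $x+\mathbb R_+u(x)$ must leave $K_0$ through $W\times\{1\}$. Hence $u_n(x)>0$, and we put $\bar u=u/u_n$.

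Fix $j$ and consider the $(n-1)$-cell

$$D_j=\{\|\xi_j\|=\tfrac32r_j,\ -2\le x_n\le-h\}\cup\{\|\xi_j\|\le\tfrac32r_j,\ x_n=-h\}\subset K_0\setminus S_W.$$

Its boundary is the sphere $\Lambda_j=D_j\cap\{x_n=-2\}$. For $x\in D_j$, let $\phi(x)=\xi_j(x-x_n\bar u(x))$. This is the point of $\mathbb R^{n-1}$ at which the half-line from $x$ crosses the hyperplane $\{x_n=0\}$.

Let $x\in\Lambda_j$. In $\{x_n\le-1\}$, the set $K_0\setminus S_W$ is the disjoint union of the moats. So $x+t\bar u(x)\in M_j$ for $0\le t\le1$. It follows that the affine function $t\mapsto\xi_j(x+t\bar u(x))$ has no zero in $[0,2]$. Indeed, if it vanished at $t$, its norm at $t/2$ would be $\frac34r_j<r_j$.

Thus $\phi|_{\Lambda_j}$ is homotopic in $\mathbb R^{n-1}\setminus\{0\}$ to $\xi_j|_{\Lambda_j}$, which is a homeomorphism onto a sphere centered at $0$. Consequently $\phi$ vanishes at some point $z^j\in D_j$. The half-line from $z^j$ passes through the origin, so Lemma 2.1(b) and (a) give $0\in O(z^j)$ and $z^j\in B(0)$. Moreover,

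$$\big\|(z^j)'/z^j_n-w_j\big\|\le\frac{3r_j}{2h}\le\frac1j.$$

The convex cone $\Gamma=\{-ty:y\in B(0),\ t>0\}$ is contained in $C_W$ by Lemma 2.1(d). By the last estimate, its closure contains $\partial W\times\{1\}$. Hence $\Gamma=C_W$, and Lemma 2.1(b) gives $C_W\subset O(0)$. Conversely, if $y\in O(0)\cap K_0$, the point where $\mathbb R_+y$ leaves $K_0$ is in $O(0)$, and hence in $W\times\{1\}$. We have proved that

$$\Gamma=C_W,\qquad O(0)\cap K_0=C_W\cap K_0. \tag{5.1}$$

Assume (H1), and write $Q=P(0)$. After factoring out $Q\cap(-Q)$ we may suppose that $Q$ is pointed and $F(0,0)=0$. There is a linear map $A$ with $F(0,y)-Ay\in Q$ for all $y\in K$ (see Luc et al., 1998). Indeed, the dual cone of $Q$ contains a basis, so $F(0,\cdot)$ is Lipschitz near $0$, and any limit at $0$ of its Jacobians will do. If $y\in K_0$ and $Ay\in\operatorname{int}Q$, then $y\in O(0)$. If $y\in B(0)$, then $Ay\in-\operatorname{int}Q$. By (5.1), $A^{-1}(\operatorname{int}Q)=C_W$.

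Assume (H2). Each convex set $L_i=\{y\in K_0:F_i(0,y)\le0\}$ contains $0$ and, by (5.1), misses $C_W$. So there is $a_i$ with $\langle a_i,\cdot\rangle\le0$ on $L_i$ and $\langle a_i,\cdot\rangle>0$ on $C_W$. A point of $K_0$ at which all $\langle a_i,\cdot\rangle$ are positive lies in no $L_i$, and hence lies in $O(0)\cap K_0\subset C_W$. The matrix with rows $a_i$ is the required $A$. □

The following consequences should be compared with Theorem 3.1(c). The dimension count in (c) is the one used by Bessaga (1958) for universal normed spaces.

COROLLARY 5.2. *Let $n\ge3$.*

(a) *For each $m\ge n$, some compact solution set in $\mathbb R^n$ is attained with $P\equiv\mathbb R^m_+$, but not with $P\equiv\mathbb R^k_+$ for any $k<m$.*

(b) *Some compact solution set in $\mathbb R^n$ is attained by no admissible problem with polyhedral cones. In particular, it is attained by no problem satisfying* (H2), *whatever the number of criteria.*

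(c) *For each closed convex cone $Q\subsetneq\mathbb R^m$ with non-empty interior, some compact solution set in $\mathbb R^n$ is attained by no admissible problem with $P\equiv Q$.*

*Proof.* For (a), let $\overline W$ be a polytope with $m$ facets. For (b), let $W$ be a ball.

For (c), suppose that $C_W=A^{-1}(\operatorname{int}Q)$. Then $A(0,1)\in\operatorname{int}Q$, and the gauge of $W$ is

$$\gamma_W(\theta)=\max\Big\{-\frac{\langle q,A(\theta,0)\rangle}{\langle q,A(0,1)\rangle}:\ q\in Q^*,\ \|q\|=1\Big\},$$

where $Q^*$ is the dual cone. The right-hand side is locally Lipschitz in $A$ on the open set $\{A:A(0,1)\in\operatorname{int}Q\}\subset\mathbb R^{mn}$. Fix distinct unit vectors $\theta_1,\dots,\theta_\nu\in\mathbb R^{n-1}$ with $\nu>mn$. The vectors $(\gamma_W(\theta_1),\dots,\gamma_W(\theta_\nu))$ obtained in this way form a null set in $\mathbb R^\nu$.

On the other hand, every $(c_1,\dots,c_\nu)$ near $(1,\dots,1)$ is such a vector of gauge values for some $W$. It suffices to take the interior of the convex hull of the points $\theta_l/c_l$ and the ball of radius $\frac12$ about $0$. So some $C_W$ is not of the form $A^{-1}(\operatorname{int}Q)$, and Theorem 5.1 applies. □

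We now turn to the difference between joint and componentwise pseudomonotonicity.

DEFINITION 5.3. A *scalarization* of (1.1) is a function $f:K\times K\to\mathbb R$ such that $f(x,x)=0$, $f(x,\cdot)$ is quasiconvex, and

$$F(x,y)\in-\operatorname{int}P(x)\Longrightarrow f(x,y)\le0,\qquad F(x,y)\in\operatorname{int}P(x)\Longrightarrow f(x,y)>0.$$

It is *quasimonotone* if $f(x,y)$ and $f(y,x)$ are never both positive.

Under (H1), $\langle\lambda(x),F(x,y)\rangle$ is a scalarization for any choice of weights $\lambda(x)\in P(x)^*\setminus\{0\}$. Under (H2), every component is one. Thus admissible minimization problems and monotone variational inequalities have quasimonotone scalarizations. So do all problems satisfying (H2) with at least one pseudomonotone component.

THEOREM 5.4. *Let $n\ge3$. There are a compact set $S\subset\mathbb R^n$ and a finite set $X\subset\mathbb R^n\setminus S$ with the following properties.*

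(a) *$S$ is the solution set of a variational inequality satisfying* (H1), *with $T$ continuous and $P\equiv\mathbb R^n_+$.*

(b) *If an admissible problem has a quasimonotone scalarization and $S\subset E_W$, then $E_W$ meets $X$.*

*In particular, the approximation of Theorem 4.3 fails for $N=\mathbb R^n\setminus X$, even if all admissible problems with a quasimonotone scalarization are allowed.*

*Proof.* Let $K_0$ be the closed unit ball. Fix $p_1,\dots,p_{2n}\in\operatorname{int}K_0$, no $n+1$ of them on a hyperplane.

For $k\ge2$, let $V_k$ be a finite $1/k$-net of the unit sphere. For $1\le i\le2n$ and $v\in V_k$, choose $x_{i,v}\in\operatorname{int}K_0$ within $1/k$ of $p_i$, in such a way that the lines $x_{i,v}+\mathbb Rv$ are pairwise disjoint. This is possible because $n\ge3$ and each successive choice only has to avoid finitely many affine subspaces of dimension at most two. Let $X_k$ be the set of these points.

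Choose $\varepsilon>0$ and open simplicial cones $C_{i,v}\ni v$, and put

$$Q_{i,v}=(x_{i,v}-\varepsilon v+C_{i,v})\cap K_0,\qquad S_k=K_0\setminus\bigcup_{i,v}Q_{i,v}.$$

We take $\varepsilon$ and the cones so small that three conditions hold:

- the apexes $x_{i,v}-\varepsilon v$ lie in $\operatorname{int}K_0$;
- the sets $Q_{i,v}$ are pairwise disjoint;
- the unit vectors from $x_{i,v}$ towards the points of $Q_{i,v}\cap\partial K_0$ are within $1/k$ of $v$.

The field equal to $C_{i,v}$ on $Q_{i,v}$ is an escape field for $S_k$ on $K_0$. Lemma 2.4 gives a matrix $T$ that is constant on each $Q_{i,v}$, and multiplying it by $\operatorname{dist}(x,S_k)$ makes it continuous. So every $S_k$ satisfies (a).

A half-line from $x_{i,v}$ that misses $S_k$ stays in $Q_{i,v}$ until it leaves $K_0$. Its unit direction is therefore within $1/k$ of $v$. In particular $x_{i,v}\in\operatorname{int}\operatorname{co}S_k$.

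Suppose that (b) fails for every pair $(S_k,X_k)$. Fix $k$, and take an admissible problem with $S_k\subset E_W$ and $E_W\cap X_k=\emptyset$ that has a quasimonotone scalarization $f$. Let $x=x_{i,v}$, which is interior to $K$, and let $y\in B(x)$. By Lemma 2.1(d), the unit direction of $x-y$ is within $1/k$ of $v$.

The convex set $\{z\in K:f(x,z)\le0\}$ contains $x$ and $y$. By Lemma 2.1(b), it contains no point $x+t(x-y)$ with $t>0$. So it has an outer unit normal $a_{i,v}$ at $x$, and

$$\langle a_{i,v},v\rangle\ge-1/k. \tag{5.2}$$

For $z\in K$, the inequality $\langle a_{i,v},z-x\rangle>0$ implies $f(x,z)>0$. Quasimonotonicity therefore gives

$$\min\big\{\langle a_{i,v},x_{j,w}-x_{i,v}\rangle,\ \langle a_{j,w},x_{i,v}-x_{j,w}\rangle\big\}\le0 \tag{5.3}$$

for all $i\ne j$ and all $v,w\in V_k$.

Along a subsequence $k\to\infty$, the sets $\{a_{i,v}:v\in V_k\}$ converge in the Hausdorff metric to compact subsets $A_i$ of the unit sphere. By (5.2), $\max_{a\in A_i}\langle a,v\rangle\ge0$ for all $v$, so $0\in\operatorname{co}A_i$. By (5.3), for $i\ne j$ we have

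$$\max_{a\in A_i}\langle a,p_j-p_i\rangle\le0\qquad\text{or}\qquad\max_{a\in A_j}\langle a,p_i-p_j\rangle\le0.$$

Write $0$ as a convex combination of points of $A_i$, and let $a_i$ be one of them with positive weight. The first alternative forces $\langle a_i,p_j-p_i\rangle=0$, and the second forces $\langle a_j,p_i-p_j\rangle=0$. So in each of the $n(2n-1)$ pairs $\{p_i,p_j\}$, one point lies on the hyperplane through the other.

Each hyperplane $p_i+a_i^\perp$ contains at most $n-1$ of the other points. The $2n$ hyperplanes thus account for at most $2n(n-1)<n(2n-1)$ pairs. This contradiction shows that (b) holds for some $k$. □

REMARK 5.5. In Corollary 5.2(c) the solution set depends on the cone $Q$. We do not know whether, for $n\ge3$, every solution set can be attained with some constant cone in some $\mathbb R^m$, chosen according to the set. By Corollary 5.2(b), such a cone cannot always be polyhedral.
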